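# Distributed Coordination without Individual Convexity: Linear Convergence and Sharp Penalty Thresholds for Consensus-Tracking-ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** When participants share congested resources, their total cost is often convex although no individual cost is. Xie et al. (2026) proved that Consensus-Tracking-ADMM solves problems with coupled objectives and coupled constraints if every individual cost is convex in all decisions, and they left linear convergence open. We extend their theorem to smooth nonconvex individual costs without changing the algorithm. For quadratic costs, convexity of the total cost suffices once the consensus penalty exceeds an explicit threshold that does not depend on the constraints. For general smooth costs with a strongly convex total, the threshold grows only as the cube root of the condition number. In both cases convergence is linear when the local constraints are polyhedral, and no compactness or rank condition is needed. Counterexamples show that the quadratic threshold is optimal within a factor of 24 on every vertex-transitive network, and that the exponent 1/3 cannot be lowered.

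**Keywords:** Distributed optimization, Constraint-coupled optimization, Nonconvex local costs, Linear convergence

## 1 Introduction

In transportation, energy and supply networks, independent participants complete a common task while competing for resources. Each participant's cost depends on the decisions of the others, and the task imposes a joint constraint. Xie et al. (2026) designed *Consensus-Tracking-ADMM* for this setting. Their Theorem 1 gives convergence of the objective values, decisions and multipliers when the local sets are compact and each cost is convex in the joint decision. They list a proof of linear convergence as an open problem.

The convexity assumption is restrictive in the applications that motivate the algorithm. If two suppliers send flows $x_1,x_2$ along one road with linear congestion, supplier $i$ pays $x_i(x_1+x_2)$. The total $(x_1+x_2)^2$ is convex, but neither payment is. Xie et al. therefore run their algorithm on a redistributed version of the costs. This paper determines when the algorithm can be run on the actual costs. The contributions are as follows.

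- **Convergence without individual convexity** (Theorem 1). Smooth individual costs may be nonconvex. If they are quadratic, their sum need only be convex. Otherwise the sum is assumed strongly convex, with condition number $\kappa$, and a penalty of order $\kappa^{1/3}$ suffices. The theorem also contains the result of Xie et al., without compactness.
- **Linear convergence** (Theorem 1(iii)). With polyhedral local sets, convergence is linear in both of these cases. It is also linear for every penalty when the costs are convex and piecewise linear-quadratic. This proves the linear rate for the class of problems on which Xie et al. observed it, even when solutions are not unique.
- **Matching lower bounds** (Theorem 2). Up to absolute constants, the threshold is optimal for quadratic costs on every vertex-transitive network. For two participants it is optimal in all the cost parameters.

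The earlier analyses of this algorithm and of the related tracking methods reviewed below assume convex individual costs. The usual way to weaken that assumption is to restore convexity by penalizing disagreement. That argument asks for a penalty of order $\kappa$, and it fails altogether on the two-supplier example.

Section 2 reviews related work and Section 3 states the problem. Section 4 presents the algorithm and the main theorem. Section 5 gives the lower bounds, Section 6 treats incentive payments, and Section 7 concludes. The longer proofs are in the Supplementary Material.

## 2 Literature review

For separable convex costs with a coupled constraint, Falsone et al. (2020) introduced Tracking-ADMM. Falsone and Prandini (2023) developed Augmented Lagrangian Tracking, which allows unbounded local sets. Xie et al. (2026) combined tracking with consensus ADMM (see Shi et al., 2014) to handle coupled costs. Yuan and Xiao (2026) proved linear convergence of the related Proximal-Tracking method under individual strong convexity and a calmness condition, and outlined an extension to coupled constraints. For centralized convex ADMM, linear rates on piecewise linear-quadratic problems are known (Yang and Han, 2016). The individually convex case of our theorem combines these established ideas with the error bound of Robinson (1981). The main new results are the nonconvex case and the lower bounds.

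Several approaches allow nonconvex summands. Rockafellar (2019) assumes that convexity can be *elicited* by penalizing disagreement, and Bianchi et al. (2022) use a similar device for strongly monotone games. Evens et al. (2025) relax elicitability to semimonotonicity, a condition on the whole operator including the constraints. Du and Meng (2023) obtain a linear rate for aggregative problems with coupled constraints when the total cost is strongly convex. Wang et al. (2024) study coupled costs that involve only the decisions of communication neighbors. Our hypotheses concern the costs alone, allow any pattern of dependence, and require no strong convexity in the quadratic case.

Three known ideas enter our proofs. Bounding multiplier increments by primal increments comes from nonconvex ADMM (Hong et al., 2016, 2017). Applying an energy inequality to successive differences appears in He and Yuan (2015) and Hong et al. (2017). Counterexamples that cycle through roots of unity were used for the heavy-ball method by Goujaud et al. (2023).

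## 3 Problem formulation

### 3.1 The optimization problem

There are $N\ge2$ participants. Participant $i$ chooses $x_i\in\mathbb R^{n_i}$, and $x=\operatorname{col}(x_1,\dots,x_N)\in\mathbb R^n$. The problem is

$$\min_x\ \sum_{i=1}^N\big(f_i(x)+r_i(x_i)\big)\qquad\text{s.t.}\quad Ax:=\sum_{i=1}^N A_ix_i=d\in\mathbb R^{n_0}.\tag{P}$$

The term $r_i$ contains private convex costs and the indicator function of the local constraint set. Write $f=\sum_if_i$ and $r(x)=\sum_ir_i(x_i)$, and let $|\cdot|$ be the Euclidean norm.

The participants communicate over an undirected graph. Participant $i$ has neighbor set $\mathcal N_i$, which excludes $i$, and degree $\deg(i)$. Put $\mathrm{vol}=\sum_i\deg(i)$.

**Assumption 1.** Each $r_i$ is proper, closed and convex, and one of the following holds.

**(A)** Each $f_i:\mathbb R^n\to\mathbb R$ is convex.

**(B)** Each $f_i$ is differentiable. There are constants $L>0$, $0\le\delta\le L$, $\mu\ge0$ and symmetric matrices $H_i$ such that

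$$\begin{aligned}&\nabla f_i\text{ is }L\deg(i)\text{-Lipschitz},\\&x\mapsto\nabla f_i(x)-H_ix\text{ is }\delta\deg(i)\text{-Lipschitz},\\&f-\tfrac12\mu\,\mathrm{vol}\,|\cdot|^2\text{ is convex}.\end{aligned}\tag{1}$$

Moreover, $\delta=0$ or $\mu>0$.

The constant $\delta$ measures how far the costs are from quadratic, and the choice $H_i=0$, $\delta=L$ always satisfies the second line of (1). We set $\delta^2/\mu=0$ when $\delta=0$. In case (A) we set $\mu=0$.

**Assumption 2.** Problem (P) has a saddle point: a pair $(x^*,\lambda^*)$ such that $Ax^*=d$ and $x^*$ minimizes $f(x)+r(x)+\lambda^{*\mathrm T}Ax$.

The assumptions of Xie et al. imply case (A) and Assumption 2, with $r_i$ the indicator of a compact set. Our multiplier has the sign used in their algorithm, which is opposite to the sign in their Lagrangian.

### 3.2 Individual convexity vs collective convexity

**Example 1.** In the transportation problem of Xie et al. with linear congestion, $Q_ix_i$ is the vector of road flows of supplier $i$. Its actual cost is
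$$f_i(x)=(Q_ix_i)^{\mathrm T}\Big(\kappa_0\sum\nolimits_sQ_sx_s+q_i\Big),\qquad\kappa_0>0,$$
and the local sets are polyhedra. The total cost is $\kappa_0|\sum_sQ_sx_s|^2$ plus a linear term, so (B) holds with $\delta=\mu=0$.

In general, no disagreement penalty makes this problem convex in the local copies. Take $f_i=x_i(x_1+x_2)$ and any $e>0$. The quadratic form $f_1(y_1)+f_2(y_2)+e|y_1-y_2|^2$ equals $-t+et^2$ at $y_1=(1,-1-t)$, $y_2=(1,-1)$. This is negative for small $t>0$.

**Remark 1.** The incentive mechanisms of Xie et al. assume that $f_i(x)=0$ whenever $x_i=0$. Such an $f_i$ can be convex on $\mathbb R^n$ only if it is independent of the other decisions $x_{-i}$. Indeed, for $0<t<1$ the point $(tx_i,x_{-i})$ is a convex combination, with weights $t$ and $1-t$, of $(x_i,x'_{-i})$ and a point whose $i$th block is zero. Hence $f_i(tx_i,x_{-i})\le tf_i(x_i,x'_{-i})$. Now let $t\to1$ and exchange $x_{-i}$ and $x'_{-i}$. Thus every coupled cost admitted by those mechanisms lies outside case (A).

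## 4 Algorithm

### 4.1 Preliminaries

**Assumption 3.** The graph is connected. The weight matrix $W$ is symmetric, entrywise nonnegative and positive semidefinite, with $W\mathbf 1=\mathbf 1$. For $i\ne s$, $w_{is}>0$ exactly when $s\in\mathcal N_i$.

Put $B=I-W$. Then $WB\succeq0$, and the range of $B$ consists of the vectors with zero sum. Matrices of size $N\times N$ act blockwise on stacked vectors.

Participant $i$ keeps a copy $y_i\in\mathbb R^n$ of the joint decision. Its own decision is $x_i=\iota_i^{\mathrm T}y_i$, where $\iota_i$ embeds $\mathbb R^{n_i}$ as the $i$th block of $\mathbb R^n$. On $\mathbb Y=(\mathbb R^n)^N$ define
$$\langle y,y'\rangle=\sum_i\deg(i)\,y_i^{\mathrm T}y_i',\qquad(My)_i=\frac1{2\deg(i)}\sum_{s\in\mathcal N_i}(y_i-y_s).$$
Write $\|\cdot\|$ for the corresponding norm, $\langle y,y'\rangle_T=\langle y,Ty'\rangle$, and $\|y\|_T^2=\langle y,y\rangle_T$.

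The operator $M$ is self-adjoint with $0\preceq M\preceq I$. Its kernel is the consensus space $\mathcal C=\{y_1=\dots=y_N\}$. Decompose $y=\bar y+y_\perp$ with $\bar y\in\mathcal C$ and $y_\perp\in\mathcal C^\perp$. Let $K$ be the inverse of $M$ on $\mathcal C^\perp$ and zero on $\mathcal C$.

As an $N\times N$ matrix, $M$ has eigenvalues $0=m_1<m_2\le\dots\le m_N\le1$. Choose eigenvectors $\phi_l$ that are orthonormal for the weights $p_i=\deg(i)/\mathrm{vol}$. The network enters our bounds through

$$\tau=\frac1{m_2},\qquad\Theta^2=\max_j\sum_{l\ge2}\frac{\phi_l(j)^2}{m_l^2}.\tag{2}$$

Averaging over $j$ with weights $p_j$ gives $\Theta^2\ge\sum_{l\ge2}m_l^{-2}$, so $\Theta\ge\tau\ge1$. On a vertex-transitive graph the sum in (2) does not depend on $j$, so $\Theta^2=\sum_{l\ge2}m_l^{-2}$. For example, $\Theta$ is of order $\sqrt N$ on complete graphs and of order $N^2$ on rings.

### 4.2 Algorithm description

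**Algorithm 1** (Consensus-Tracking-ADMM; Xie et al., 2026). Choose $\rho,\sigma>0$ and any $y^0\in\mathbb Y$. Set $\lambda_i^0=0$, $\eta_i^0=A_ix_i^0-d/N$ and $v^0=(I-M)y^0$. For $k\ge0$, participant $i$ computes

$$\begin{aligned}
y_i^{k+1}&=\arg\min_{y_i}\Big\{f_i(y_i)+r_i(x_i)+\tfrac\rho2\deg(i)|y_i-v_i^k|^2\\
&\hspace{22mm}+(W\lambda^k)_i^{\mathrm T}A_ix_i+\tfrac\sigma2|A_i(x_i-x_i^k)+(W\eta^k)_i|^2\Big\},\\
\eta_i^{k+1}&=(W\eta^k)_i+A_i(x_i^{k+1}-x_i^k),\\
\lambda_i^{k+1}&=(W\lambda^k)_i+\sigma\eta_i^{k+1},\\
v_i^{k+1}&=v_i^k+\deg(i)^{-1}\sum\nolimits_{s\in\mathcal N_i}\big(y_s^{k+1}-\tfrac12y_s^k\big)-\tfrac12y_i^k.
\end{aligned}$$

The parameter $\sigma$ is arbitrary throughout. We call $\rho$ *admissible* if $\rho>0$ in case (A), or if, in case (B),

$$\rho\ \ge\ \rho_0:=24\max\left\{\Theta L,\ \Big(\frac{\tau\Theta^2L^2\delta^2}{\mu}\Big)^{1/3}\right\}.\tag{3}$$

The threshold does not depend on $A_i$, $d$, $r_i$, $W$, $\sigma$, the dimensions or the starting point.

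### 4.3 Convergence analysis

In this subsection Assumptions 1–3 hold and $\rho$ is admissible. The proofs are in Supplementary Material A. For any sequence write $\Delta s^k=s^k-s^{k-1}$. Define
$$G(y)_i=\frac{\partial f_i(y_i)}{\deg(i)},\qquad E(y,\lambda)_i=\frac{\iota_i\big(\partial r_i(x_i)+A_i^{\mathrm T}\lambda_i\big)}{\deg(i)},\qquad R(y)_i=A_ix_i-\frac dN,$$
where $\partial f_i$ is the gradient in case (B).

Consider states $\omega=(y,u,\lambda,z)$ with $y\in\mathbb Y$, $u\in\mathcal C^\perp$, $\lambda,z\in(\mathbb R^{n_0})^N$ and $\sum_iz_i=0$, equipped with the product norm. Put
$$\mathcal T(\omega)=\big(G(y)+E(y,\lambda)+\rho u,\ \ My,\ \ B\lambda,\ \ \sigma R(y)-z\big),\qquad\mathcal S=\mathcal T^{-1}(0).$$

**Proposition 1.** *The set $\mathcal S$ is nonempty and closed. At each of its points, all pairs $(y_i,\lambda_i)$ equal one saddle point of (P). Algorithm 1 is well defined, and for $k\ge1$ there are states $\omega^k=(y^k,u^k,\lambda^k,z^k)$ and elements $G^k\in G(y^k)$, $E^k\in E(y^k,\lambda^k)$ such that*

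$$G^k+E^k+\rho\big(u^k+(I-M)\Delta y^k\big)=0,\qquad\Delta u^k=My^k,\tag{4}$$

$$\sigma R(y^k)=z^k+2WB\lambda^k+W^2\Delta\lambda^k,\qquad\Delta z^k=B^2\lambda^k.\tag{5}$$

*Here $u^k=(I-M)y^k-v^k$, and the last identity in (5) is for $k\ge2$.*

Fix any $\omega^*\in\mathcal S$. Choose corresponding elements $G^*,E^*$ with $G^*+E^*+\rho u^*=0$. A tilde denotes deviation from $\omega^*$, as in $\tilde y^k=y^k-y^*$. Set $F^k=(G^k-G^*)/\rho$ and
$$\begin{aligned}
D_k&=\|y^k\|_M^2+\|\Delta y^k\|_{I-M}^2,& Y_k&=\tfrac1{\rho\sigma}\big(|B\lambda^k|^2+|W\Delta\lambda^k|^2\big),\\
V_k^0&=\|\tilde y^k\|_{I-M}^2+\|\tilde u^k\|_K^2+S_k,& S_k&=\tfrac1{\rho\sigma}\big(|B^\dagger\tilde z^k|^2+|W\tilde\lambda^k|^2\big),
\end{aligned}$$
where $B^\dagger$ is the pseudoinverse of $B$.

**Lemma 1.** *For $k\ge2$,*

$$\Delta V_k^0+D_k+Y_k\le-2\langle\tilde y^k,F^k\rangle,\tag{6}$$

$$\Delta(D_k+Y_k)+\|\Delta y^k\|_M^2+\|\Delta^2y^k\|_{I-M}^2\le-2\langle\Delta y^k,\Delta F^k\rangle.\tag{7}$$

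In case (A) both right sides are nonpositive. In case (B) they need not be, and we use the fact that the constraints act only on each participant's own block. Let $P$ be the orthogonal projection that sets the $i$th block of each $y_i$ to zero. Then $PE^k=0$, so applying $P$ to (4) removes all constraint terms. The next lemma shows that the remaining equations still determine $u^k$.

**Lemma 2.** *For $u\in\mathcal C^\perp$, we have $\|Ku\|\le\sqrt2\,\Theta\,\|Pu\|$.*

In case (B), put $\ell=L/\rho$ and $\varepsilon=\sqrt2\,\Theta\ell$. By (3), $\tau\ell\le\varepsilon\le1/16$. Define
$$a^k=F^k_\perp,\qquad h^k=\frac{G(y^k)-G(\bar y^k)}\rho,\qquad c_k=\frac{\langle\bar y^k-y^*,\,G(\bar y^k)-G(y^*)\rangle}\rho.$$
By (1), $\rho c_k\ge\mu\|\bar y^k-y^*\|^2\ge0$. Let $Z_k=D_k+c_k$, and correct the two energies as follows:
$$V_k=V_k^0+4\langle\tilde u^k,a^k\rangle_K+2\|a^k\|_K^2,\qquad U_k=D_k+Y_k+2\langle h^k,\Delta\bar y^k\rangle.$$

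**Lemma 3.** *In case (B), for $k\ge2$,*
$$\Delta V_k+(1-2\varepsilon)Z_k+Y_k\le2\varepsilon^2\|\Delta y^k\|^2+4.2\,\varepsilon\sqrt{Z_{k-1}}\,\|\Delta y^k\|+\frac{4\delta^2}{\mu\rho}\|y^k_\perp\|^2.$$

Because the matrices $H_i$ are symmetric, the leading effect of nonconvexity telescopes and is absorbed into $V_k$. For nonquadratic costs the last term remains. It is controlled by showing that the disagreement is small compared with the increments of the iterates.

**Lemma 4.** *In case (B), for $k\ge2$, we have $0\le U_k\le2(D_k+Y_k)$ and*
$$\|y_\perp^k\|^2+8\Theta^2\Delta U_k\le6\tau\varepsilon^2\|\Delta y^k\|^2+8\varepsilon^2\|y_\perp^{k-1}\|^2.$$

The factor $\varepsilon^2$ here, multiplied by the factor $1/\rho$ in Lemma 3, produces the cube root in (3). Together the lemmas give a uniform stability estimate.

**Proposition 2.** *There is a constant $C$ such that, for all $j\ge2$ and all $\omega^*\in\mathcal S$,*
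$$\sup_{k\ge j}\|\tilde\omega^k\|^2+\sum_{k>j}\big(\|\Delta\omega^k\|^2+\mu\|\tilde y^k\|^2\big)\le C\big(\|\tilde\omega^j\|^2+\|\tilde\omega^{j-1}\|^2\big).$$

A function is *piecewise linear-quadratic* (PLQ) if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. Indicators of polyhedra are PLQ.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\sigma>0$. Take any $\rho>0$ in case (A), and any $\rho\ge\rho_0$ in case (B). For every starting point there is a saddle point $(x^*,\lambda^*)$ of (P) such that the iterates of Algorithm 1 satisfy the following.*

*(i) $y_i^k\to x^*$ and $\lambda_i^k\to\lambda^*$ for every $i$.*

*(ii) $\sum_i\big(f_i(y_i^k)+r_i(x_i^k)\big)$ converges to the optimal value.*

*(iii) Suppose that each $r_i$ is PLQ and, in case (A) only, that each $f_i$ is PLQ. Then $\omega^k$ converges linearly, and the errors in (i) and (ii) are $O(q^k)$ for some $q<1$.*

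**Remark 2.** For quadratic costs, $\rho_0=24\Theta L$. For general smooth costs with $\kappa=L/\mu$, we have $\rho_0\le24\Theta L\kappa^{1/3}$. The elicitation argument instead inserts $\rho\langle\tilde y,F\rangle\ge-L(1+\kappa)\|y_\perp\|^2$ into (6), and so requires $\rho>2\tau L(1+\kappa)$. That condition can be milder when $\kappa$ is small, but it grows linearly in $\kappa$ and gives nothing for $\mu=0$.

## 5 Sharpness of the penalty threshold

The following counterexamples use the initialization of Algorithm 1. They are constructed in Supplementary Material B.

**Theorem 2.** *Let Assumption 3 hold, and fix $\sigma,\rho,L>0$.*

*(i) Let the graph be vertex-transitive and let $\rho\le\Theta L$. There is a quadratic instance satisfying Assumptions 1(B) and 2, with $\delta=\mu=0$, and a starting point from which the iterates are unbounded.*

*(ii) Let $N=2$, $0\le\delta\le L$ and $0\le\mu\le L/4$. If $\rho<L/2$, there is an instance satisfying (1) and Assumption 2 in which a subproblem has no minimizer. If instead*
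$$\rho\ge L/2,\qquad\delta>0,\qquad\mu\rho^3\le L^2\delta^2/250^3,$$
*there is an instance satisfying (1) and Assumption 2, with boxes as local sets, and a starting point from which the iterates are periodic and never feasible.*

Part (i) places the best uniform threshold for quadratic costs between $\Theta L$ and $24\Theta L$.

For $N=2$ we have $\tau=\Theta=1$. Part (ii) then shows that every $\rho<\rho_0/6000$ can fail, so (3) has the correct joint dependence on $L$, $\delta$ and $\mu$ in the stated range. Taking $\mu=0<\delta$ shows that no penalty works for all smooth costs with a merely convex sum. Hence the requirement "$\delta=0$ or $\mu>0$" cannot be dropped from Theorem 1.

## 6 Computation of incentive payments

In our sign convention, the shadow price of Xie et al. is
$$\pi_i^*=-A_i^{\mathrm T}\lambda^*-\sum\nolimits_{s\ne i}\nabla_{x_i}f_s(x^*).$$
It involves the actual costs of all the other participants. When Algorithm 1 runs on those costs, each participant can read its price from its own variables.

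**Proposition 3.** *In case (B) of Theorem 1,*
$$\pi_i^k:=-A_i^{\mathrm T}\lambda_i^k-\rho\deg(i)\,\iota_i^{\mathrm T}(y_i^k-v_i^k)\ \longrightarrow\ \pi_i^*.$$
*The convergence is linear if all the $r_s$ are PLQ.*

*Proof.* Let $\omega^*\in\mathcal S$ be the limit of $\omega^k$ obtained in Section A7. Then $y^k-v^k=u^k+My^k\to u^*$. For $s\ne i$, the $i$th block of participant $s$'s equation in $G^*+E^*+\rho u^*=0$ reads $\nabla_{x_i}f_s(x^*)=-\rho\deg(s)\iota_i^{\mathrm T}u_s^*$. Sum over $s\ne i$ and use $\sum_s\deg(s)u_s^*=0$. The rate follows from Theorem 1(iii). ∎

## 7 Conclusion

Consensus-Tracking-ADMM does not need convex individual costs. Above an explicit penalty it converges for quadratic costs with a convex total, and for smooth costs with a strongly convex total. The convergence is linear under polyhedral constraints.

Two questions remain. We have not determined the best network factor in the second term of (3), or in the first term on graphs that are not vertex-transitive. Also, the rate $q$ depends on a polyhedral error-bound constant, and explicit estimates would be useful.

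---

# Supplementary Material

## A Proofs of the convergence results

For self-adjoint $T$ we use the identities

$$\begin{aligned}2\langle s^k,\Delta s^k\rangle_T&=\Delta\|s^k\|_T^2+\|\Delta s^k\|_T^2,\\\Delta\langle s^k,t^k\rangle_T&=\langle\Delta s^k,t^k\rangle_T+\langle s^{k-1},\Delta t^k\rangle_T.\end{aligned}\tag{8}$$

We also use the spectral bounds
$$\|y_\perp\|^2\le\tau\|y\|_M^2,\qquad\|y\|_K^2\le\tau\|y\|^2,\qquad\|\bar y\|\le\|(I-M)y\|\le\|y\|_{I-M}.$$

### A1 Proof of Proposition 1

At a zero of $\mathcal T$, the equations $My=0$ and $B\lambda=0$ give common values $y_i=x^*$ and $\lambda_i=\lambda^*$. Sum the first component of $\mathcal T$ with weights $\deg(i)$, and the last without weights. This gives
$$0\in\sum\nolimits_i\partial f_i(x^*)+\partial r(x^*)+A^{\mathrm T}\lambda^*,\qquad Ax^*=d.$$
The $f_i$ are finite and $f$ is convex, so by the subdifferential sum rule these conditions characterize saddle points. Conversely, given a saddle point and corresponding subgradients, the first and last components of $\mathcal T(\omega)\ni0$ define $u\in\mathcal C^\perp$ and $z$ with zero sum. Thus $\mathcal S\neq\emptyset$. The graph of $\mathcal T$ is closed because $G$ is locally bounded and $G,E$ have closed graphs. Hence $\mathcal S$ is closed.

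Each subproblem is strongly convex, since $\rho>0$ in case (A) and $\rho>L$ in case (B). By the updates of $\eta$ and $\lambda$, its optimality condition is $G^k+E^k+\rho(y^k-v^{k-1})=0$. The update of $v$ reads
$$v^k=v^{k-1}+(I-2M)y^k-(I-M)y^{k-1}.$$
For $u^k=(I-M)y^k-v^k$, this gives $u^0=0$ and $\Delta u^k=My^k$, so $u^k\in\mathcal C^\perp$. It also gives $y^k-v^{k-1}=u^k+(I-M)\Delta y^k$. This proves (4).

Define $z^k$ by the first equation in (5). Induction gives $\sum_i\eta_i^k=\sum_iR(y^k)_i$. Also $\sum_i\Delta\lambda_i^k=\sigma\sum_i\eta_i^k$, so $\sum_iz_i^k=0$. For $k\ge2$, eliminating $\eta$ yields
$$\sigma\Delta R(y^k)=\lambda^k-2W\lambda^{k-1}+W^2\lambda^{k-2}=B^2\lambda^k+2WB\Delta\lambda^k+W^2\Delta^2\lambda^k.\tag{9}$$
This is equivalent to $\Delta z^k=B^2\lambda^k$. ∎

### A2 Proof of Lemma 1

Subtract $G^*+E^*+\rho u^*=0$ from (4), and take the inner product with $2\tilde y^k/\rho$. Since $\tilde u^k\in\mathcal C^\perp$ and $y_\perp^k=K\Delta u^k$, (8) gives
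$$\Delta\big(\|\tilde y^k\|_{I-M}^2+\|\tilde u^k\|_K^2\big)+D_k+\tfrac2\rho\langle\tilde y^k,E^k-E^*\rangle=-2\langle\tilde y^k,F^k\rangle.$$
Monotonicity of each $\partial r_i$ gives $\langle\tilde y^k,E^k-E^*\rangle\ge(\tilde\lambda^k)^{\mathrm T}(R(y^k)-R(y^*))$. By (5),
$$\sigma\big(R(y^k)-R(y^*)\big)=\tilde z^k+2WB\tilde\lambda^k+W^2\Delta\tilde\lambda^k.$$
The vector $\tilde z^k$ lies in the range of $B$, and $B\tilde\lambda^k=B^\dagger\Delta z^k$. Therefore $(\tilde\lambda^k)^{\mathrm T}\tilde z^k=(B^\dagger\Delta z^k)^{\mathrm T}B^\dagger\tilde z^k$. Using $WB\succeq0$ and (8), we obtain $\frac2\rho\langle\tilde y^k,E^k-E^*\rangle\ge\Delta S_k+Y_k$. This proves (6).

Next subtract (4) at $k-1$ from (4) at $k$, and take the inner product with $2\Delta y^k/\rho$:
$$\Delta D_k+\|\Delta y^k\|_M^2+\|\Delta^2y^k\|_{I-M}^2+\tfrac2\rho\langle\Delta y^k,\Delta E^k\rangle=-2\langle\Delta y^k,\Delta F^k\rangle.$$
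Monotonicity, (9) and (8) give $\frac2\rho\langle\Delta y^k,\Delta E^k\rangle\ge\frac2\rho(\Delta\lambda^k)^{\mathrm T}\Delta R(y^k)\ge\Delta Y_k$. This proves (7). ∎

### A3 Proof of Lemma 2

It suffices to treat one scalar coordinate of $\mathbb R^n$, owned by some participant $j$. Thus $u\in\mathbb R^N$ and $\sum_ip_iu_i=0$. Use the norm $\|w\|_p^2=\sum_ip_iw_i^2$.

Let $w=Pu$ be $u$ with its $j$th entry set to zero, and let $\bar w=\sum_ip_iw_i$. Then $u=w-\bar w\,e_j/p_j$. Since $e_j/p_j=\sum_l\phi_l(j)\phi_l$, definition (2) gives $\|Ke_j/p_j\|_p\le\Theta$. Hence
$$\|Ku\|_p\le\tau\|w_\perp\|_p+\Theta|\bar w|\le\sqrt2\,\Theta\|w\|_p.\qquad∎$$

### A4 Proof of Lemma 3

In the weighted norm, $G$ is $L$-Lipschitz. It is also the sum of a self-adjoint linear map and a $\delta$-Lipschitz map. We omit the index $k$ where possible.

*Step 1: approximate symmetry.* Put $\xi=\bar y-y^*$. The self-adjoint part of $G$ cancels in the following difference, so
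$$\big|\langle\xi,G(y)-G(\bar y)\rangle-\langle y_\perp,G(\bar y)-G(y^*)\rangle\big|\le2\delta\|\xi\|\|y_\perp\|\le\frac{\rho c_k}2+\frac{2\delta^2}\mu\|y_\perp\|^2.$$
The left side equals $\rho|\langle\xi,h\rangle-\langle y_\perp,F-h\rangle|$. Moreover,
$$\langle\tilde y,F\rangle=c_k+\langle\xi,h\rangle+\langle y_\perp,F\rangle,\qquad\langle y_\perp,h\rangle\le\ell\|y_\perp\|^2\le\varepsilon D_k.$$
Combining these relations gives

$$2\langle\tilde y,F\rangle\ge c_k+4\langle y_\perp,F\rangle-2\varepsilon D_k-\frac{4\delta^2}{\mu\rho}\|y_\perp\|^2.\tag{10}$$

*Step 2: summation by parts.* Put $b^k=\tilde u^k+a^k\in\mathcal C^\perp$. By (8),

$$\begin{aligned}\langle y_\perp^k,F^k\rangle&=\langle\Delta u^k,a^k\rangle_K\\&=\Delta\langle\tilde u^k,a^k\rangle_K+\langle a^{k-1}-b^{k-1},\Delta a^k\rangle_K\\&=\Delta\big(\langle\tilde u^k,a^k\rangle_K+\tfrac12\|a^k\|_K^2\big)-\tfrac12\|\Delta a^k\|_K^2-\langle Kb^{k-1},\Delta a^k\rangle.\end{aligned}\tag{11}$$

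*Step 3: the remainders.* We have $\|\Delta a^k\|\le\ell\|\Delta y^k\|$, and hence $\|\Delta a^k\|_K^2\le\varepsilon^2\|\Delta y^k\|^2$.

For $k\ge1$, applying $P$ to (4) and to its stationary version gives
$$Pb^k=-P\big(\bar F^k+(I-M)\Delta y^k\big).$$
The function $f$ is convex and its gradient is $L\,\mathrm{vol}$-Lipschitz, so $\nabla f$ is cocoercive. In the weighted norm, this says that the consensus component of $F^k-h^k=(G(\bar y^k)-G(y^*))/\rho$ has squared norm at most $\ell c_k$. Consequently
$$\|Pb^k\|\le\sqrt{\ell c_k}+\ell\sqrt\tau\|y^k\|_M+\|\Delta y^k\|_{I-M}\le\sqrt{(\varepsilon+\varepsilon^2+1)Z_k}\le1.05\sqrt{Z_k}.$$
Lemma 2 now gives $|\langle Kb^{k-1},\Delta a^k\rangle|\le1.05\,\varepsilon\sqrt{Z_{k-1}}\|\Delta y^k\|$. Substituting (10), (11) and the two remainder bounds into (6) proves the lemma. ∎

### A5 Proof of Lemma 4

The bounds on $U_k$ follow from
$$2|\langle h^k,\Delta\bar y^k\rangle|\le2\ell\sqrt\tau\|y^k\|_M\|\Delta y^k\|_{I-M}\le\varepsilon D_k.$$

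Put $\alpha_k=\|\Delta y^k\|_M$ and $\beta_k=\|\Delta^2y^k\|_{I-M}$. Convexity of $f$ gives $\langle\Delta\bar y^k,\Delta G(\bar y^k)\rangle\ge0$. Using (8),
$$\begin{aligned}\langle\Delta y^k,\Delta F^k\rangle&\ge\langle\Delta y_\perp^k,\Delta F^k\rangle+\langle\Delta h^k,\Delta\bar y^k\rangle\\&=\langle\Delta y_\perp^k,\Delta F^k\rangle+\Delta\langle h^k,\Delta\bar y^k\rangle-\langle h^{k-1},\Delta^2\bar y^k\rangle.\end{aligned}$$
Thus (7) implies
$$\Delta U_k+\alpha_k^2+\beta_k^2\le2\ell\sqrt\tau\,\alpha_k\|\Delta y^k\|+2\ell\beta_k\|y_\perp^{k-1}\|.$$
By Young's inequality,

$$\Delta U_k+\tfrac12\beta_k^2\le\ell^2\tau\|\Delta y^k\|^2+2\ell^2\|y_\perp^{k-1}\|^2.\tag{12}$$

On the other hand, (4) gives $P\Delta u^k=-P(\Delta F^k+(I-M)\Delta^2y^k)$. Apply Lemma 2 to $y_\perp^k=K\Delta u^k$:
$$\|y_\perp^k\|^2\le2\Theta^2\big(\ell\|\Delta y^k\|+\beta_k\big)^2\le2\varepsilon^2\|\Delta y^k\|^2+4\Theta^2\beta_k^2.$$
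Add $8\Theta^2$ times (12), and use $2+4\tau\le6\tau$. ∎

### A6 Proof of Proposition 2

Write $\Gamma=\|\tilde\omega^j\|^2+\|\tilde\omega^{j-1}\|^2$. Fix $J>j$, and let all sums run over $j<k\le J$. The constants $C$ may change from line to line, but do not depend on $j$, $J$ or $\omega^*$.

Since $My^*=0$ and $B\lambda^*=0$, the quantities $V_j^0$, $D_j$ and $Y_j$ are at most $C\Gamma$. In case (B) the same holds for $V_j$, $Z_j$ and $U_j$, because $G$ is Lipschitz. We also have

$$\|\Delta y^k\|^2=\|\Delta y^k\|_{I-M}^2+\|\Delta y^k\|_M^2\le2(D_k+D_{k-1}).\tag{13}$$

Using also $\Delta u^k=My^k$, $\Delta z^k=B^2\lambda^k$ and $I=W+B$, we get

$$\|\Delta\omega^k\|^2\le C(D_k+Y_k+D_{k-1}+Y_{k-1}),\qquad\|\tilde\omega^k\|^2\le C(V_k^0+D_k+Y_k).\tag{14}$$

In case (A), summing (6) gives $V_J^0+\sum(D_k+Y_k)\le V_j^0$. Then (14) finishes the proof.

In case (B), let $X=\sum Z_k$. From (13),
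$$\sum\|\Delta y^k\|^2\le4X+C\Gamma,\qquad\sum\sqrt{Z_{k-1}}\|\Delta y^k\|\le\sum\big(Z_{k-1}+\tfrac14\|\Delta y^k\|^2\big)\le2X+C\Gamma.$$
Sum Lemma 4 and use $U_J\ge0$ and $8\varepsilon^2\le1/32$. This gives
$$\sum\|y_\perp^k\|^2\le25\tau\varepsilon^2X+C\Gamma.$$
Summing Lemma 3 therefore yields $V_J+(1-\vartheta)X+\sum Y_k\le C\Gamma$, where, by (3),
$$\vartheta=10.4\,\varepsilon+8\varepsilon^2+\frac{200\,\tau\Theta^2L^2\delta^2}{\mu\rho^3}\le0.65+\frac1{32}+\frac{200}{24^3}<\frac34.$$

It remains to bound $V_J$ from below. Completing the square gives
$$V_J=\|\tilde y^J\|_{I-M}^2+\|\tilde u^J+2a^J\|_K^2-2\|a^J\|_K^2+S_J.$$
Since $\|a^J\|_K\le\varepsilon\|\tilde y^J\|$ and $X\ge\|\tilde y^J\|_M^2$,
$$V_J+\tfrac18X\ge\tfrac1{10}\|\tilde y^J\|^2+\|\tilde u^J+2a^J\|_K^2+S_J\ge V_J^0/C.$$
Hence $V_J^0+X+\sum Y_k\le C\Gamma$. The proposition follows from (14) and the bound $\mu\|\tilde y^k\|^2\le\rho c_k+\mu\tau D_k$. ∎

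### A7 Proof of Theorem 1

*(i)* By Proposition 2, $\omega^k$ is bounded and $\Delta\omega^k\to0$. By (4) and (5),

$$\big(-\rho(I-M)\Delta y^k,\ \ \Delta u^k,\ \ B^\dagger\Delta z^k,\ \ 2WB^\dagger\Delta z^k+W^2\Delta\lambda^k\big)\in\mathcal T(\omega^k).\tag{15}$$

The graph of $\mathcal T$ is closed, so every cluster point lies in $\mathcal S$. Let $\omega^*$ be one. Along a subsequence of indices $j$, both $\omega^j$ and $\omega^{j-1}$ tend to $\omega^*$. Proposition 2, applied with this $\omega^*$ and these $j$, shows that the whole sequence converges. Proposition 1 identifies the limit.

*(ii)* The $G^k$ are bounded. By (4), so are the subgradients $g^k\in\partial r(x^k)$ that occur in $E^k$. For any $g^*\in\partial r(x^*)$,
$$g^{*\mathrm T}(x^k-x^*)\le r(x^k)-r(x^*)\le(g^k)^{\mathrm T}(x^k-x^*).$$
Each $f_i$ is locally Lipschitz. Thus the objective error is $O(\|y^k-y^*\|)$.

*(iii)* Call a set-valued map *polyhedral* if its graph is a finite union of polyhedra. This property is preserved by sums, products and composition with affine maps. We use two published facts.

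- The subdifferential of a proper closed convex PLQ function is polyhedral (Rockafellar and Wets, 1998, Proposition 12.30).
- If $\mathcal U$ is polyhedral and has a zero, there are $C,t_0>0$ such that $\operatorname{dist}(\omega,\mathcal U^{-1}(0))\le C\|w\|$ whenever $w\in\mathcal U(\omega)$ and $\|w\|\le t_0$ (Robinson, 1981, Proposition 1, applied to $\mathcal U^{-1}$).

Put $e_k=\|\Delta\omega^k\|^2+\mu\|y^k-y^*\|^2$. This does not depend on the choice of $\omega^*\in\mathcal S$, because $y^*$ is unique when $\mu>0$. We claim that for all large $k$,

$$\operatorname{dist}(\omega^k,\mathcal S)^2\le Ce_k.\tag{16}$$

In case (A), and in case (B) with $\delta=0$, the map $\mathcal T$ is polyhedral. Then (16) follows from (15).

In the remaining case $\mu>0$. Form $\mathcal U$ from $\mathcal T$ by replacing $G(y)$ with the constant $G(y^*)$ and appending the component $y-y^*$. This map is polyhedral, and its zero set is $\mathcal S$. By (15) and the Lipschitz continuity of $G$, the set $\mathcal U(\omega^k)$ contains an element of norm $O(\sqrt{e_k})$. This proves (16).

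Let $T_j=\sum_{k>j}e_k<\infty$. Apply Proposition 2 with $\omega^*$ a nearest point of $\mathcal S$ to $\omega^j$. For large $j$, (16) gives
$$T_j\le Ce_j=C(T_{j-1}-T_j).$$
Hence $T_j\le\frac C{C+1}T_{j-1}$. The increments $\|\Delta\omega^k\|$ therefore decay geometrically, and so does the distance from $\omega^k$ to its limit. The bound in the proof of (ii) transfers this rate to the objective. ∎

## B Proof of Theorem 2

### B1 Matching the initialization

Take $d=0$ and differentiable costs such that each $f_i+\frac\rho2\deg(i)|\cdot|^2$ is strongly convex and $0$ minimizes $f$. Suppose we have sequences $y^k\in\mathbb Y$, $u^k\in\mathcal C^\perp$ and $\Lambda^k\in\mathbb R^{n_0}$ for $k\ge0$. Assume that $A_ix_i^k$ does not depend on $i$, and that for $k\ge1$,

$$\begin{gathered}\nabla f_i(y_i^k)+\iota_iA_i^{\mathrm T}\Lambda^k+\rho\deg(i)\big(u^k+(I-M)\Delta y^k\big)_i=0,\\\Delta u^k=My^k,\qquad\Delta\Lambda^k=\sigma A_ix_i^k.\end{gathered}\tag{17}$$

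Let $r_i$ be the indicator of any closed convex set containing $0$ and all the $x_i^k$. Add to $f_i$ the linear term $\rho\deg(i)(u_i^0)^{\mathrm T}x+(\Lambda^0)^{\mathrm T}A_ix_i$. This preserves (1), and $(0,-\Lambda^0)$ is a saddle point of the resulting problem.

The sequences
$$\eta_i^k=A_ix_i^k,\qquad\lambda_i^k=\Lambda^k-\Lambda^0,\qquad v^k=(I-M)y^k-(u^k-u^0)$$
satisfy the initialization and the linear updates of Algorithm 1. Equation (17) is the optimality condition of its strongly convex subproblems. Thus Algorithm 1, started at $y^0$, produces exactly the sequence $y^k$.

It therefore suffices to solve (17). We use sequences proportional to $\zeta^k$, on which $\Delta$ acts as multiplication by $\theta=1-\zeta^{-1}$.

### B2 Proof of part (i)

The graph is regular, say of degree $D$, so $M$ and $K$ are symmetric $N\times N$ matrices. By vertex transitivity, every polynomial in $M$ has constant diagonal.

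Take $n_i=n_0=1$, $r_i=0$ and $A_i=\alpha$, with $\alpha>0$ chosen below. Let
$$f_i(x)=\rho D\beta\,(\mathbf 1^{\mathrm T}x)(e_i^{\mathrm T}Kx),\qquad\beta=\frac3{4\Theta^2}.$$
Then $f=0$. The vectors $\mathbf 1$ and $Ke_i$ are orthogonal, with lengths $\sqrt N$ and $\Theta/\sqrt N$. The Hessian of $f_i$ therefore has norm $3\rho D/(4\Theta)$, which is less than both $LD$ and $\rho D$.

Let $\Psi$ be a complex polynomial in $M$ with eigenvalue $\psi_l$ on $\phi_l$, where $\psi_1=1$. We seek the real parts of
$$y_i^k=\zeta^k\Psi e_i,\qquad u_i^k=\zeta^k\theta^{-1}\Psi Me_i,\qquad\alpha\Lambda^k=\rho Dg\,\zeta^k.$$
Here $x_i^k=\zeta^k\operatorname{tr}\Psi/N$ does not depend on $i$, and $\Delta u^k=My^k$. The first equation of (17) holds if
$$gI+\frac\beta N\operatorname{tr}(K\Psi)\mathbf 1\mathbf 1^{\mathrm T}+\beta K+\Psi\big(\theta^{-1}M+\theta(I-M)\big)=0.$$
In the eigenbasis this reads
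$$g+\theta+\beta\sum_{l\ge2}\frac{\psi_l}{m_l}=0,\qquad\psi_l=-\frac{\theta\,(g+\beta/m_l)}{m_l+(1-m_l)\theta^2}\quad(l\ge2).$$
These equations determine $g$ and the $\psi_l$ as analytic functions of $\theta$ near $0$. Each $\psi_l$ depends on $l$ only through $m_l$, as required.

Put $\gamma=1-\beta^2\sum_{l\ge2}m_l^{-3}$. Then $\gamma\ge1-9\tau/(16\Theta^2)>0$. Since $\beta\sum_{l\ge2}m_l^{-2}=3/4$, we find
$$g=-\gamma\theta\big(1+\tfrac34\theta+O(\theta^2)\big),\qquad\operatorname{tr}\Psi=1-\tfrac34\theta+O(\theta^2).$$
The last equation of (17) becomes
$$\frac{\sigma\alpha^2}{\rho DN}=\frac{\theta g}{\operatorname{tr}\Psi}=-\gamma\,\varphi(\theta)^2,\qquad\varphi(\theta)=\theta+\tfrac34\theta^2+O(\theta^3),$$
where $\varphi$ is analytic near $0$.

For small $s>0$, take $\theta=\varphi^{-1}(\mathrm is)=\mathrm is+\frac34s^2+O(s^3)$ and $\alpha^2=\rho DN\gamma s^2/\sigma$. Then (17) holds, and
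$$|\zeta|^{-2}=|1-\theta|^2=1-\tfrac12s^2+O(s^3)<1.$$
Hence $\mathbf 1^{\mathrm T}y_i^k=\operatorname{Re}\zeta^k$ is unbounded. ∎

### B3 Proof of part (ii)

If $\rho<L/2$, take $f_1=-\frac L4|x|^2$, $f_2=\frac L2|x|^2$, $r_i=0$, $A_i=0$ and $d=0$. Then (1) and Assumption 2 hold, and the first subproblem is unbounded below.

For the second assertion, divide the costs, $\rho$, $\sigma$ and the multipliers by $\rho$. This leaves $y^k$ unchanged. We may thus assume
$$\rho=1,\qquad0<\delta\le L\le2,\qquad\mu\le L^2\delta^2/250^3.$$

*Parameters.* Identify $\mathbb R^2$ with $\mathbb C$, and let $x_1,x_2\in\mathbb C$. Put $\nu=L/8\le1/4$. Choose an integer $m$ so that $\zeta=e^{2\pi\mathrm i/m}$ satisfies
$$\frac{\delta\nu}{800}\le|\theta|=2\sin\frac\pi m\le\frac{\delta\nu}{400}.$$
This is possible because consecutive values of $\sin(\pi/m)$, for $m\ge2$, differ by a factor of at most two. Note that $|\theta|\le1/800$ and $\theta+\bar\theta=|\theta|^2$. In this section a bar denotes complex conjugation. Define
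$$Q=1+2\nu\theta+\theta^2,\qquad h=\frac{\theta(\nu+\theta)}Q,\qquad t=2\mu+2(1-\nu^2)\Big(\bar\theta+\frac\theta Q\Big),\qquad\varrho=\nu|\theta|.$$
We have $|Q-1|\le10^{-3}$ and $\nu\le|\nu+\theta|\le0.252$. Hence

$$\varrho<2|h|\le0.6|\theta|,\qquad\varrho\le|\theta|/4.\tag{18}$$

Also $\bar\theta+\theta/Q=|\theta|^2-\theta^2(2\nu+\theta)/Q$, so

$$|t|\le2\mu+4|\theta|^2\le\frac{\delta\varrho}{100}+\frac{\delta\varrho}{100}=\frac{\delta\varrho}{50}.\tag{19}$$

*Costs.* Let
$$\chi(\xi)=\sum_{j=0}^{m-1}\operatorname{Re}\big(\overline{\zeta^jt}\,(\xi-\zeta^j)\big)\Big(1-\frac{|\xi-\zeta^j|^2}{\varrho^2}\Big)_+^2.$$
The centers $\zeta^j$ are at least $|\theta|$ apart, so the supporting discs are disjoint. The function $\chi$ is $C^1$. Inside a disc, with $s=|\xi-\zeta^j|^2/\varrho^2$, its Hessian has norm at most
$$\big(8(1-s)+8s+4(1-s)\big)\frac{|t|}\varrho\le\frac{12|t|}\varrho.$$
By (19), $\nabla\chi$ is $\delta/4$-Lipschitz. By (18), the points $\zeta^k(1-2h)$ lie outside all the discs. Thus
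$$\nabla\chi(\zeta^k)=\zeta^kt,\qquad\nabla\chi\big(\zeta^k(1-2h)\big)=0.$$

Take local sets $[-2,2]^2$, matrices $A_i=\alpha I_2$ with $\sigma\alpha^2=2(1-\nu^2)|\theta|^2$, and costs
$$f_i(x)=\big(\mu-\tfrac\nu2\big)|x_i|^2-\chi(x_i)+\tfrac\nu2|x_{3-i}|^2+\chi(x_{3-i}).$$
Then $f=\mu|x|^2$. The Hessian of the quadratic part of $f_i$ has eigenvalues in $[-L/8,3L/8]$, so (1) holds. The subproblems are strongly convex because $\nu+\delta/4\le3/4<1$.

*The orbit.* For each participant, let the own block of $y_i^k$ be $\zeta^k$ and the other block be $\zeta^k(1-2h)$. Let the corresponding blocks of $u_i^k$ be $\zeta^kh/\theta$ and $-\zeta^kh/\theta$. Put $\Lambda^k=\sigma\alpha\zeta^k/\theta$.

Then $u^k\in\mathcal C^\perp$, and the last two equations of (17) hold. On the other block, the first equation of (17) reads
$$\nu(1-2h)-h/\theta+\theta(1-h)=0.$$
This holds by the definition of $h$. On the own block it reads
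$$2\mu-\nu-t+\sigma\alpha^2/\theta+h/\theta+\theta(1-h)=0.$$
The sum of the two equations is
$$t=2\mu+\sigma\alpha^2/\theta+2\big(\theta-(\nu+\theta)h\big).$$
This holds by the definition of $t$, since $\sigma\alpha^2/\theta=2(1-\nu^2)\bar\theta$ and $\theta-(\nu+\theta)h=(1-\nu^2)\theta/Q$.

Thus (17) is satisfied. By Section B1, after linear terms are added to the costs, Algorithm 1 follows this orbit of period $m$. Along it, $|Ax^k-d|=2|\alpha|>0$ for every $k$. ∎
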